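# Event-triggered Consensus of Saturated Matrix-weighted Networks: A Sharp Log⁴ Law for the Triggering Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic event-triggered protocol of Pan, Shao, Li, Li and Xi for matrix-weighted networks with actuator saturation, each of the $n$ agents weighs its measurement error by a gain of at least $n$ times its squared weighted degree. This paper examines how far the factor $n$ can be lowered. Let $\chi$ be the ratio of the largest weighted degree to the smallest. Under the original connectivity assumptions, a factor of order $\min\{\log^4(2\chi),n^{2/3}\}$ guarantees leaderless and leader-follower global consensus, for every state dimension and all admissible triggering parameters. Conversely, networks with $\chi\le n^2$ and large state dimension are constructed on which a factor of order $\log^4 n$ still permits a permanent oscillation, for suitable admissible parameters and initial states. Hence the best dimension-free factor that depends only on $\chi$ has exact order $\log^4\chi$. Without saturation, the factor $4$ suffices.

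## I. Introduction

Consensus on matrix-weighted networks describes agents whose vector states are coupled through semidefinite matrices [3], [4]. When these agents communicate only at events, the triggering gain determines how much error an agent may accumulate before it broadcasts. A smaller gain permits a larger error, and ideally each agent would compute its gain from its own edge weights.

Without saturation, such local designs are available. For scalar weights see [5], and see [6] for a design with the dynamic thresholds of [7]. A local design for leaderless matrix-weighted networks is given in [2], although the leader-follower gain there still contains the network size $n$.

With saturation, time-dependent thresholds are used in [8] for scalar weights. Pan et al. [1] treat matrix weights with state-dependent dynamic thresholds, and their gain contains the factor $n$ in both the leaderless and the leader-follower case. It is natural to suspect that this factor is an artifact of their proof and can be replaced by a constant. We are not aware of an earlier result that decides this.

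The contributions of this paper are as follows. First, under the assumptions of [1], the factor $n$ can be replaced by $O(\min\{\log^4(2\chi),n^{2/3}\})$, where $\chi$ is the degree ratio. Second, it cannot be replaced by a constant, or even by $o(\log^4\chi)$, if the guarantee is to cover all state dimensions and all admissible parameters, as that of [1] does. The counterexample is an exact solution of the protocol of [1], started with zero measurement errors.

The upper bound uses a half-order time-regularity estimate of a kind familiar from parabolic equations [9]. The lower bound exploits the correlation inequality behind Zames–Falb multipliers [10]. Designing a periodic signal first and fitting a system to it is an idea used for Lur'e systems in [11], [12]. Here the nonlinearity is fixed, and the fitted object must be a Laplacian whose agents obey a prescribed triggering rule.

Notation is collected in §II and the problem is formulated in §III. Leaderless and leader-follower networks are treated in §IV and §V, and §VI concludes.

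## II. Preliminaries

### A. Notations

We write $|v|$ for the Euclidean norm of a vector and $\|A\|$ for the spectral norm of a matrix. For a semidefinite matrix, $|A|$ is whichever of $\pm A$ is positive semidefinite. The function $\mathrm{sat}_\Delta$ clips each coordinate to $[-\Delta,\Delta]$. We identify $\mathbb C$ with $\mathbb R^2$ and denote the imaginary unit by $\mathrm i$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

### B. Matrix-weighted Networks

A network has $n\ge2$ agents and symmetric semidefinite weights $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$, with $A_{ii}=0$. Its Laplacian is $L=\mathrm{diag}(D_i)-[A_{ij}]$, where $D_i=\sum_j|A_{ij}|$. Put
$$\lambda_i=\|D_i\|,\qquad \Lambda_i=\sum_j\|A_{ij}\|\ge\lambda_i,\qquad \chi=\frac{\max_i\lambda_i}{\min_i\lambda_i}.$$
We call $\lambda_i$ the weighted degree of agent $i$. One has
$$0\preceq L\preceq2\,\mathrm{diag}(\lambda_iI_d),\qquad |Lv|\le\sqrt2\,\lambda_i|v|\ \text{ if $v$ vanishes outside agent } i.\tag{1}$$
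The first property follows by expanding $x^TLx$ over the edges. The second follows from $A_{ij}^2\preceq\lambda_i|A_{ij}|$.

**Assumption 1** ([1]). The network is structurally balanced, and for the corresponding gauge transformation $D^*=\mathrm{diag}(\pm I_d)$ one has $\mathrm{null}(L)=D^*(\mathbf 1_n\otimes\mathbb R^d)$.

## III. Problem Formulation

Let $\hat x_i$ be the last state broadcast by agent $i$, and let $e_i=\hat x_i-x_i$. The protocol of [1] is
$$\dot x=s:=\mathrm{sat}_\Delta(\hat u),\qquad \hat u=-L\hat x,\qquad e(0)=0.\tag{2}$$
Write $p_i=\hat u_i^Ts_i$, so that $p_i\ge|s_i|^2$. Agent $i$ maintains
$$\theta_i\big(\varpi_i|e_i|^2-\rho_ip_i\big)\le\psi_i,\qquad \dot\psi_i=-\beta_i\psi_i+\delta_i\big(\rho_ip_i-\varpi_i|e_i|^2\big).\tag{3}$$
It broadcasts when the inequality is about to fail with the samples currently held, or when a neighbor's broadcast would make it fail. Agents that reach their thresholds at the same instant broadcast together.

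The parameters are *admissible* if $\rho_i\in[0,1)$, $\delta_i\in[0,1]$, $\beta_i>0$, $\psi_i(0)>0$ and $\theta_i>(1-\delta_i)/\beta_i$. Consensus is proved in [1] for all admissible parameters when the gain is
$$\varpi_i=n\Big(\Lambda_i^2+\sum_j\|A_{ij}\|^2\Big)\in[n\lambda_i^2,\,2n\Lambda_i^2].\tag{4}$$

**Definition 1.** A solution *reaches consensus* if $x(t)$ converges to a point of $\mathrm{null}(L)$. A factor $\gamma$ is *sufficient* for a network if every solution reaches consensus whenever $\Delta>0$, the parameters are admissible, and $\varpi_i\ge\gamma\lambda_i^2$ for all $i$.

**Lemma 1.** For positive gains and admissible parameters there is no Zeno behavior, and for every $T>0$,
$$\varpi_i\int_0^T|e_i|^2\le\rho_i\int_0^Tp_i+\psi_i(0).\tag{5}$$

*Proof.* By (3), $\psi_i(t)\ge\psi_i(0)e^{-(\beta_i+\delta_i/\theta_i)t}$. A broadcast requires $\theta_i\varpi_i|e_i|^2\ge\psi_i$, while $|s_i|\le\Delta\sqrt d$. This excludes Zeno behavior. Also,
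$$\dot\psi_i-(\rho_ip_i-\varpi_i|e_i|^2)\le\big(-\beta_i+(1-\delta_i)/\theta_i\big)\psi_i\le0,$$
and integration gives (5). ∎

## IV. Leaderless Matrix-weighted Networks

### A. A Sufficient Triggering Gain

Suppose that $\varpi_i\ge\gamma\lambda_i^2$ with $\gamma\ge1$. Put $c=\gamma^{-1/2}$, $h_i=c/\lambda_i$ and $V=x^TLx$. For a fixed $T>0$ define
$$E_i=\psi_i(0)+\int_0^Tp_i,\qquad E=\sum_iE_i+\max_{[0,T]}V.$$
Outside $[0,T)$, extend $e$ and $s$ by zero and $x$ continuously by constants. For functions on $\mathbb R$ write $\|f\|^2=\int|f|^2$, $\|f\|_L^2=\int f^TLf$ and $\nabla_hf=f(\cdot+h)-f$. Then $\|s_i\|^2\le E_i$, and (5) gives $\|e_i\|^2\le h_i^2E_i$.

**Lemma 2.** For every $h>0$,
$$\|\nabla_he_i\|^2\le8E_ih_i\min\{h,h_i\},\qquad\|\nabla_hx\|_L^2\le24hE.$$

*Proof.* Between broadcasts, the derivative of $|e_i|e_i$ has norm at most $2|e_i||s_i|$. Each jump, including the one at $T$, has size $|e_i(t^-)|^2$. This is at most $2\int|e_i||s_i|$ over the preceding inter-event interval. Hence $|e_i|e_i$ has total variation at most $4h_iE_i$.

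Since $|v-v'|^2\le2\big||v|v-|v'|v'\big|$ for all vectors $v,v'$, we obtain $\|\nabla_he_i\|^2\le8hh_iE_i$. Also $\|\nabla_he_i\|^2\le4h_i^2E_i$. This proves the first claim, and (1) then gives $\|\nabla_he\|_L^2\le16hE$.

For $t\in[0,T-h)$ one has $L\nabla_hx=-\nabla_h\hat u-L\nabla_he$, so
$$\nabla_hx^TL\nabla_hx\le2|\nabla_h\hat u^T\nabla_hx|+\nabla_he^TL\nabla_he.$$
Let $p=\sum_ip_i$. Monotonicity of the saturation, applied to each coordinate, gives $|\hat u(t)^Ts(t')|\le p(t)+p(t')$. Since $\nabla_hx(t)=\int_t^{t+h}s$, the first term on the right integrates to at most $8h\int_0^Tp$. The remaining times with $\nabla_hx\ne0$ have measure at most $2h$ and contribute at most $8h\max V$. ∎

**Theorem 1.** There is an absolute constant $C_0$ such that, for every network satisfying Assumption 1, the factor
$$\gamma=C_0\min\{\log^4(2\chi),\,n^{2/3}\}$$
is sufficient.

*Proof.* Along (2),
$$V(T)+2\int_0^Tp=V(0)-2\int_0^Te^TLs.\tag{6}$$
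We show that the last integral is at most $E/4$ in absolute value.

For $k\in\mathbb Z$, let $f^k$ be the part of $f$ with frequencies $2^{-k}\le|\omega|<2^{1-k}$. On this band $|e^{\mathrm i\omega2^k}-1|$ is comparable to $1$ and to $|\omega|2^k$. Lemma 2 with $h=2^k$, Plancherel's theorem and (1) give
$$\|e_i^k\|^2\le CE_ih_i\min\{2^k,h_i\},\qquad\|s^k\|_L^2\le CE\min\{2^{-k},\max_i\lambda_i\}.$$

For a set $I$ of agents, let $e_I$ be $e$ with the other blocks set to zero, and put $\Xi(I,k)=|\int(e_I^k)^TLs^k|$. The two properties in (1) yield, respectively,
$$\Xi(I,k)\le C\Big(cE\min\{1,2^k\max_i\lambda_i\}\sum_{i\in I}E_i\min\{1,2^{-k}h_i\}\Big)^{1/2},\tag{7}$$
$$\Xi(I,k)\le Cc\,\|s^k\|\sum_{i\in I}\big(E_i\min\{1,2^k/h_i\}\big)^{1/2}.\tag{8}$$

First take $I$ to be all agents in (7). Only $O(\log2\chi)$ values of $2^k$ lie between $1/\max\lambda_i$ and $1/\min\lambda_i$, and the bound decays geometrically outside this range. Therefore
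$$\Big|\int e^TLs\Big|\le C\sqrt c\,\log(2\chi)\,E.$$

Next let $I_j=\{i:2^j\le h_i<2^{j+1}\}$ and $\vartheta=(nc^3)^{1/2}$. Fix $r\in\mathbb Z$. Estimate $\Xi(I_j,j-r)$ by (8) if $|I_j|c^2\le\vartheta2^{r/2}$, and by (7) otherwise.

By Cauchy–Schwarz and $\sum_k\|s^k\|^2\le E$, the terms of the first kind sum over $j$ to at most $C\sqrt\vartheta\,2^{-|r|/4}E$. There are at most $nc^22^{-r/2}/\vartheta$ terms of the second kind, so they sum to at most $C(nc^3/\vartheta)^{1/2}2^{-|r|/4}E$. Summing over $r$ gives
$$\Big|\int e^TLs\Big|\le C(nc^3)^{1/4}E.$$

For large $C_0$, one of the two bounds is at most $E/4$, for every $T$. As $E$ is nondecreasing in $T$, (6) gives $\max_{[0,T]}V\le V(0)+E/2$ and $\int_0^Tp\le V(0)/2+E/4$. Hence $E\le6V(0)+4\sum_i\psi_i(0)$ uniformly in $T$.

It follows that $p$ is integrable on $[0,\infty)$, and that $s$ and $e$ are square integrable. The function $\mathrm{sat}_\Delta(-Lx)$ is Lipschitz in time and has norm at most $|s|+|Le|$, so $Lx\to0$. Finally, let $\Pi$ be the orthogonal projection onto $\mathrm{null}(L)$. Then $|\Pi\dot x|=|\Pi(s-\hat u)|\le p/\Delta$ is integrable, so $\Pi x$ converges. ∎

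**Remark 1.** Without saturation, $\gamma=4$ suffices, by a variant of the argument in [5], [2]. In that case $\frac{d}{dt}\frac12|x|^2=-\hat x^TL\hat x-e^T\hat u$, and (1) gives $\hat x^TL\hat x\ge\sum_i|\hat u_i|^2/(2\lambda_i)$. With $P_i=\int_0^T|\hat u_i|^2$, inequality (5) yields
$$|x(T)|^2+\sum_i\lambda_i^{-1}\Big(P_i-\sqrt{P_i(\rho_iP_i+\psi_i(0))}\Big)\le|x(0)|^2.$$
Thus $x$ and all $P_i$ are bounded. Zeno exclusion and convergence follow as before.

### B. A Necessary Triggering Gain

**Theorem 2.** There are absolute constants $\kappa,C_1>0$ with the following property. For every sufficiently large integer $K$ there is a network with positive semidefinite weights that satisfies Assumption 1, with
$$2^K\le n\le2^{C_1K},\qquad\chi\le n^2.$$
On this network, for every $\Delta>0$ and all gains $0<\varpi_i\le\kappa K^4\Lambda_i^2$, there are admissible parameters and an initial state whose solution is eventually periodic and does not reach consensus.

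In the example, many slow agents broadcast in turn to a fast hub. Just before each broadcast the hub reverses the sender's input, so the broadcast increases the disagreement energy. The saturating coordinates of the hub absorb this power over $K$ frequency scales and return it at one low frequency, which keeps the slow agents moving.

We first reduce the construction to a simpler model. It has a *hub* with state $\xi$ and *satellites* $j\in\mathcal J$ with states $z_j\in\mathbb R^2$. Their inputs are
$$u_j=a_j(M_j\hat\xi-\hat z_j),\qquad u_\xi=-H\hat\xi-\frac1R\sum_jM_j^Tu_j,\tag{9}$$
where $R$ is a positive integer, $a_j>0$, $\|M_j\|\le1$ and $H\succ0$. Designated hub coordinates saturate at level $\Delta$. All other coordinates are *linear*, meaning that they integrate their inputs without saturation.

**Lemma 3.** Any solution of (9) with bounded inputs is reproduced, with the same values of $|e_i|$ and $p_i$, by a network that has positive semidefinite weights and satisfies Assumption 1. The network consists of:

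- two copies of each satellite, with $a_j\le\lambda_i\le\Lambda_i\le3a_j$;
- $2R$ copies of the hub, with $1\le\lambda_i\le\Lambda_i\le1+\|H\|+\frac2R\sum_ja_j$;
- one center, which stays at the origin.

*Proof.* For $\iota,\iota'=\pm1$, give satellite $(j,\iota)$ the state $(\iota z_j,0)$, and give $R$ hubs the state $(0,\iota'\xi)$. Join each such satellite and hub by the weight $\frac{a_j}{2R}G^TG$, where $G=[\,I\ \ \iota\iota'M_j\,]$. This edge contributes $\frac1{2R}(\iota u_j,\iota'M_j^Tu_j)$ to the satellite's input, and the opposite vector to the hub's.

Join satellite $(j,\iota)$ to the center by $\mathrm{diag}(0,a_jI)$, and each hub to the center by $\mathrm{diag}(I,H)$. Summing over the edges gives (9), and gives zero input at the center. In a null vector of $L$, every hub equals the center because their edge is definite. The edges of each satellite then force it to equal the center too.

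It remains to make the linear coordinates unsaturated. Let $J$ be the isometry that replaces each linear coordinate $y$ by $k^2$ coordinates equal to $y/k$. Replace each weight $A$ by $JAJ^T$. On the edges at the center add $a_j(I-JJ^T)$ for satellites and $I-JJ^T$ for hubs. Assumption 1 and the degree bounds persist, and for large $k$ the new coordinates never saturate. ∎

From now on $K$ is large and $\epsilon=2^{-K}$. Define $2\pi$-periodic functions, for $|t|\le\pi$, by
$$\varphi(t)=\min\Big\{1,\max\Big\{0,\tfrac1K\log_2\tfrac{|t|}\epsilon\Big\}\Big\},\qquad\mu(t)=\tfrac{2\pi}\epsilon\max\Big\{0,1-\tfrac{|t|}\epsilon\Big\},$$
$$\sigma(t)=\tfrac16\Big[8-\varphi(t)^2\big(15-\operatorname{sgn}t+t/\pi\big)\Big].$$
Fourier coefficients are written $\sigma_k=\frac1{2\pi}\int\sigma e^{-\mathrm ikt}dt$, and convolutions carry the same factor $\frac1{2\pi}$. We record the following facts:

- $|\sigma|\le4/3$, and $\sigma=4/3$ on $[-\epsilon,\epsilon]$;
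- $|\sigma'|\le C/\epsilon$, and $\sigma$ has total variation $O(1)$;
- $\int_{-\pi}^{\pi}(1-\varphi^2)=O(1/K)$, so $\sigma_0=-7/6+O(1/K)$;
- $\mu_0=1$ and $0\le\mu_k\le\min\{1,2/(\epsilon|k|)\}$.

**Lemma 4.** There is an absolute constant $\bar a$ such that $a=\bar a/K^2$ satisfies
$$k\mu_k\operatorname{Im}\bar\sigma_k-\frac{(k\mu_k\operatorname{Re}\sigma_k)^2}a\ge-\frac a8\qquad(k\ne0).$$

*Proof.* By symmetry take $k\ge1$. Put $\varphi_*=\varphi(1/k)$ and $\varphi_+=\varphi_*+1/K$. The derivative $(\varphi^2)'$ equals $2\varphi/(Kt\ln2)$ on $(\epsilon,1)$, vanishes elsewhere in $(0,\pi)$, and is unimodal.

On $[1/k,\pi]$ one has $\varphi\le\varphi_*+\log_2(kt)/K$. So the supremum and total variation of $(\varphi^2)'$ there are $O(k\varphi_+/K)$. On $[0,1/k]$ one has $(\varphi^2)'\le C\varphi_*/(Kt)$.

Let $w=1$ or $w=1-t/\pi$. Integrating by parts on the first interval, and using $|we^{\mathrm ikt}-1|\le2kt$ on the second, gives
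$$\int_0^\pi(\varphi^2)'we^{\mathrm ikt}\,dt=\varphi_*^2+O(\varphi_+/K).$$
One more integration by parts yields
$$k\operatorname{Re}\sigma_k=-\frac{15k}{6\pi}\int_0^\pi\varphi^2\cos kt\,dt=O(\varphi_+/K),$$
$$k\operatorname{Im}\bar\sigma_k=\frac k{6\pi}\int_0^\pi\varphi^2(1-t/\pi)\sin kt\,dt=\frac{\varphi_*^2}{6\pi}+O(\varphi_+/K).$$
Hence $k\operatorname{Im}\bar\sigma_k\ge\varphi_*^2/20-C/K^2$ and $(k\operatorname{Re}\sigma_k)^2/a\le C(\varphi_*^2+K^{-2})/\bar a$. For large $\bar a$ the difference is at least $-a/8$. Inserting $\mu_k\in[0,1]$ preserves this bound. ∎

Let $m\ge\epsilon^{-9}$ be a power of two, and set
$$q=\epsilon^{-3},\quad\nu=1/q,\quad\Omega=\epsilon^{-7},\quad\tau=2\pi/m,\quad N=mq,$$
$$\omega_k=k+\nu,\qquad\partial_k=(e^{\mathrm i\omega_k\tau}-1)/\tau.$$
The *grid* is $\tau\mathbb Z$. No $\partial_k$ is real, and $\operatorname{Re}\partial_k<0$. A further parameter $\eta>0$ is taken sufficiently small once $K$, $m$ and the number $\ell$ below are fixed.

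**Lemma 5.** There are complex numbers $b_k=O(\epsilon^{-3})$, $|k|\le\Omega$, with the following property. For $f(t)=\operatorname{Re}\sum_kb_ke^{\mathrm i\omega_kt}$, the recursion
$$y(t+\tau)=y(t)+\tau\,\mathrm{sat}_1\big(f(t)-\eta y(t)\big)$$
has a $2\pi q$-periodic solution on the grid with $|y|\le\pi q$. The numbers
$$S_k=\frac2N\sum_{l=0}^{N-1}\mathrm{sat}_1\big(f(l\tau)-\eta y(l\tau)\big)e^{-\mathrm i\omega_kl\tau},\qquad r_k=\frac\pi3\epsilon^3\bar S_kb_k$$
satisfy
$$r_k=\mu_k\bar\sigma_k+O(\epsilon/|k|)\ \ (0<|k|\le\Omega),\qquad r_0=-\tfrac76+O(1/K),\qquad\operatorname{Im}r_0\ge\epsilon.$$

*Proof.* Consider the describing function
$$\Psi(b)=\frac1\pi\int_0^{2\pi}\mathrm{sat}_1\big(\operatorname{Re}(be^{\mathrm i\phi})\big)e^{-\mathrm i\phi}d\phi.$$
It is Lipschitz on $\mathbb C$ and commutes with rotations. On $\mathbb R$ it is odd, tends to $4/\pi$, and has derivative $\frac1\pi\int_{|b\cos\phi|<1}\cos^2\phi\,d\phi\asymp(1+|b|)^{-3}$. Therefore $v=\Psi^{-1}\big((1-\epsilon^2)\frac3\pi\sigma\big)$ satisfies $|v|\le C/\epsilon$ and $|v'|\le C\epsilon^{-3}|\sigma'|$.

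Put $b=v+\epsilon^{-3}e^{-\mathrm i\epsilon}\mu$, and let $b_k$ be its Fourier coefficients. On $[-\epsilon,\epsilon]$ one has $|b|\ge v$ and $|\arg b|\le\epsilon$, so $\Psi(b)=4/\pi+O(\epsilon)$ there. Elsewhere $b=v$. Thus $\Psi(b)-\frac3\pi\sigma$ has $L^1$ norm $O(\epsilon^2)$. Since $|b'|\le C\epsilon^{-5}$, the truncation $\tilde b=\sum_{|k|\le\Omega}b_ke^{\mathrm ikt}$ is within $O(\epsilon^2)$ of $b$ in $L^2$, and has total variation $O(\epsilon^{-5})$.

As $q$ is even, $f(t+\pi q)=-f(t)$. The intermediate value theorem gives an initial value with $y(\pi q)=-y(0)$. The resulting solution is antiperiodic and satisfies $|y|\le\pi q$.

In $S_k$, drop $\eta y$ at a cost $O(\eta q)$. Sum first over the $q$ times congruent to a given $t$ modulo $2\pi$, and then over $t$. Both sums are Riemann sums. The first gives $\Psi(\tilde b(t))$ with error $O(1/q)$, and the second has error $O(\Omega/m)$. Hence $S_k=\frac3\pi\sigma_k+O(\epsilon^2)$, and
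$$r_k=\big(\bar\sigma_k+O(\epsilon^2)\big)\big(e^{-\mathrm i\epsilon}\mu_k+\epsilon^3v_k\big),\qquad\epsilon^3|v_k|\le C\min\{\epsilon^2,1/|k|\}.$$
For $k\ne0$ the claim follows from $\sigma_k=O(1/|k|)$ and the bound on $\mu_k$. For $k=0$ it follows from $r_0=e^{-\mathrm i\epsilon}\sigma_0+O(\epsilon^2)$. ∎

*Proof of Theorem 2.* Multiplying all states by a constant and all $\psi_i$ by its square rescales $\Delta$, so we may choose $\Delta$. We use (9) with $m$ satellites $j=0,\dots,m-1$, called *leaves*, all with $a_j=a$. Put $R=m/\ell$, where $\ell$ is a power of two fixed below, and put $T_0=4\pi$. Steps 1–3 construct a trajectory, and Step 4 shows that the rule (3) generates it.

**Step 1: the leaves.** Let
$$\hat z(t)=\zeta e^{2\pi\mathrm i\nu\lfloor t/2\pi\rfloor},\qquad\zeta=\frac{2\pi}{1-e^{-2\pi\mathrm i\nu}}.$$
On the grid, a geometric sum gives $\hat z(t)=\sum_{k\in\mathcal K}Z_ke^{\mathrm i\omega_kt}$, where $\mathcal K=\{1-m/2,\dots,m/2\}$ and $Z_k=-1/\bar\partial_k$. For $|k|\le\Omega$ one has $Z_k=1/(\mathrm i\omega_k)+O(\tau)$. Put
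$$\Gamma_k=\frac1a+\frac{\eta^2}R\Big(\frac1{\partial_k+1/T_0}+\frac1{\partial_k+1}\Big),$$
which tends to $1/a$ as $\eta\to0$.

Define $u(t)=\sum_{k\in\mathcal K}g_ke^{\mathrm i\omega_kt}$ on the grid, and hold it constant between grid times. Here
$$g_k=-\mu_k\operatorname{Re}\sigma_k-\frac{\sqrt\epsilon}{|k|}+\frac{\mathrm ia}{2k}\quad(0<|k|\le\Omega),\qquad g_k=-\frac{Z_k}{\Gamma_k}\quad(|k|>\Omega),$$
and $g_0$ is determined by $\int_{-2\pi}^0u=2\pi$.

Since $\hat z(0)-\hat z(-2\pi)=2\pi$ and $u(t+2\pi)=e^{2\pi\mathrm i\nu}u(t)$, the signal $\hat z$ consists of the samples, at multiples of $2\pi$, of a primitive $z$ of $u$. Leaf $j$ will have state $z(t+j\tau)$, held sample $\hat z(t+j\tau)$ and input $u(t+j\tau)$.

We estimate $\sum_{k\ne0}g_ke^{\mathrm ikt}$ on the grid in $[0,2\pi)$.

- The terms $-\mu_k\operatorname{Re}\sigma_k$ contribute $-\frac52(1-\mu*\varphi^2)+O(1/K)$.
- The terms $-\sqrt\epsilon/|k|$ contribute $O(K\sqrt\epsilon)$.
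- The terms $\mathrm ia/(2k)$ contribute $O(a)$, because the partial sums of $\sum\sin(kt)/k$ are uniformly bounded.
- The terms with $|k|>\Omega$ contribute $O(a)$. Indeed $\sum_{0<|k|\le\Omega}Z_ke^{\mathrm ikt}=O(1)$ for the same reason. The full sum $\sum_{k\ne0}Z_ke^{\mathrm ikt}=\zeta e^{-\mathrm i\nu t}-Z_0$ is also $O(1)$, since it has mean zero and oscillation $O(1)$.

Thus the sum is bounded and has mean zero, which forces $g_0=1+O(\nu)$. In particular, no $g_k$ vanishes. On $[0,2\pi)$ we obtain $u=1-\frac52(1-\mu*\varphi^2)+O(1/K)$, so
$$|u|\le\tfrac32+O(1/K),\qquad\int_0^{2\pi}|u-1|=O(1/K),\qquad u(0)\ne0.\tag{10}$$

For $|k|\le\Omega$ define $Y_k=Z_k+\Gamma_kg_k$ and $Q_k=r_kZ_k-\bar Y_kg_k$. If $k\ne0$, then $kZ_k=-\mathrm i+O(\epsilon^2)$, while $kr_k$ and $kg_k$ are $O(1)$. Hence
$$k^2Q_k=-\mathrm ik(r_k+g_k)-|kg_k|^2/a+O(\epsilon^2).$$
Lemmas 4 and 5 now give
$$\operatorname{Re}(k^2Q_k)\ge\frac a2-\frac a4-\frac a8-O(\sqrt\epsilon/a)\ge\frac a{10},\qquad\operatorname{Im}(k^2Q_k)=\sqrt\epsilon\operatorname{sgn}k+O(\epsilon).$$
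Similarly, $\nu Q_0=-\mathrm i(r_0+1)+O(\nu/a)$ has real part at least $\epsilon/2$ and imaginary part $1/6+O(1/K)$. Therefore, uniformly in $m$ and $\ell$,
$$\epsilon^C\le\operatorname{Re}Q_k\le\epsilon^{-C},\qquad\epsilon^C\le\frac{\operatorname{Im}Q_k}{\operatorname{Im}\partial_k}\le\epsilon^{-C}\qquad(|k|\le\Omega).\tag{11}$$

**Step 2: the hub.** The hub will broadcast at every grid time. Put
$$\alpha^2=\frac{\pi\ell\epsilon^3}3,\quad\Delta=\alpha\sqrt{2/N},\quad X_k=\Big(\frac{\ell\operatorname{Im}Q_k}{\operatorname{Im}\partial_k}\Big)^{1/2},\quad c_k=\frac{Y_k}{X_k}.$$
The hub has $N$ saturating coordinates, with grid values $\mathbf y(t)=\Delta\,(y(t+l\tau))_{l\in\mathbb Z_N}$. It also has complex linear coordinates $\xi_k$ for $|k|\le\Omega$, and $\xi_j',\xi_j''$ for $0\le j<m$. Their grid values are $\xi_k(t)=X_ke^{\mathrm i\omega_kt}$ and
$$\xi_j'(t)=-\frac\eta R\sum_{k\in\mathcal K}\frac{g_ke^{\mathrm i\omega_k(t+j\tau)}}{\partial_k+1/T_0},\qquad\xi_j''(t)=-\frac\eta R\sum_{k\in\mathcal K}\frac{g_ke^{\mathrm i\omega_k(t+j\tau)}}{\partial_k+1}.$$
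Define
$$M_j\xi=\sum_{|k|\le\Omega}c_ke^{\mathrm i\omega_kj\tau}\xi_k+\eta(\xi_j'+\xi_j'').$$
By the definitions of $\Gamma_k$ and $Y_k$, the first equation of (9) holds at every frequency. The vector $\frac1R\sum_jM_j^Tu_j$ has component $\ell\bar c_kg_ke^{\mathrm i\omega_kt}$ at $\xi_k$, and component $\eta u_j/R$ at $\xi_j'$ and at $\xi_j''$. Taking $H=I/T_0$ on the $\xi_j'$ and $H=I$ on the $\xi_j''$ therefore gives these coordinates the stated motion.

For the other coordinates, let
$$F_k\mathbf y=\sqrt{2/N}\sum_l\mathbf y_le^{-\mathrm i\omega_kl\tau}\qquad(|k|\le\Omega).$$
The integers $\pm(kq+1)$ are distinct modulo $N$, so the real and imaginary parts of the $F_k$ are orthonormal functionals. The vector $\Delta(f(t+l\tau))_l$ lies in their span and has coordinates $\alpha b_ke^{\mathrm i\omega_kt}$. Moreover, $F_k\mathbf y(t)=\alpha S_k\partial_k^{-1}e^{\mathrm i\omega_kt}$.

On $(\mathbf y,(\xi_k))$ take $H=\eta I+\bigoplus_kH_k$, where the Hermitian $2\times2$ matrix $H_k$ acts on $(F_k\mathbf y,\xi_k)$. The hub follows the stated trajectory provided that $H_k\mathbf X_k=-\mathbf W_k$, where
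$$\mathbf X_k=(\alpha S_k/\partial_k,\ X_k),\qquad\mathbf W_k=\big(\alpha b_k,\ (\partial_k+\eta)X_k+\ell\bar c_kg_k\big).$$
Direct calculation gives
$$-\mathbf X_k^*\mathbf W_k=\ell Q_k-(\partial_k+\eta)X_k^2.$$
This is real by the choice of $X_k$. It is at least $\ell\operatorname{Re}Q_k>0$ once $\eta\le-\operatorname{Re}\partial_k$. We may thus take
$$H_k=\frac{\mathbf W_k\mathbf W_k^*}{-\mathbf X_k^*\mathbf W_k}\succeq0.$$
Viewed over $\mathbb R$, the resulting $H$ is symmetric and positive definite.

By (11), $|c_k|^2\le\epsilon^{-C}/\ell$ and $|\mathbf W_k|^2\le\ell\epsilon^{-C}$. So $\|H\|\le\epsilon^{-C}$ uniformly in $m$ and $\ell$. Fix $\ell$ to be a sufficiently large absolute power of $1/\epsilon$, so that $\|M_j\|\le1$. We have obtained a $2\pi q$-periodic solution of (9).

Advancing time by $\tau$ permutes the saturating coordinates of the hub and acts orthogonally on its linear ones. Hence the hub's speed $|s_\xi|>0$ and its quantity $p_\xi$ are constant in time. Put
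$$\varrho_\xi=\frac{\tau^2|s_\xi|^2}{2p_\xi}\le\frac{\tau^2}2,\qquad\Phi^+=\tfrac12\tau^2|s_\xi|^2.$$
Just before each grid time, $|e_\xi|^2-\varrho_\xi p_\xi=\Phi^+$.

**Step 3: starting from zero errors.** We prepend an interval $[-T_0,0)$ without broadcasts, which ends exactly on the periodic solution. Time is afterwards shifted by $T_0$. Stars denote the initial states, which are also the held samples, and the constant inputs on this interval.

For the leaves take $z_j^*=\hat z_j(0)$ and $u_j^*=-e_j(0)/T_0$. For the hub take $\mathbf y^*=\mathbf y(0)/(1-\eta T_0)$, with the unsaturated input $-\eta\mathbf y^*$, and take $\xi_k^*=\xi_k(0)$. Leave $\xi_j''^*$ free, and determine $\xi_j'^*$ from $u_j^*=a(M_j\xi^*-z_j^*)$. On all linear coordinates take the input $(\xi(0)-\xi^*)/T_0$.

To receive this input, the hub needs the additional term
$$\mathbf r=u_\xi^*+H\xi^*+\frac1R\sum_jM_j^Tu_j^*.$$
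Its $\xi_j'$ component does not depend on $\xi_j'^*$, because $H=I/T_0$ there. So varying $\xi_j''^*$ changes only the $\xi_j''$ component $\mathbf r_j''$, which can be given any value.

The saturating part of $\mathbf r$ lies in the span of the $F_k$. Consequently, on the grid,
$$\mathbf r^T\xi(t)=\operatorname{Re}\sum_{k\in\mathcal K}\Big(\mathrm{const}_k-\frac{\eta g_k}{R(\partial_k+1)}\sum_j\bar{\mathbf r}_j''e^{\mathrm i\omega_kj\tau}\Big)e^{\mathrm i\omega_kt}.$$
Every $g_k$ is nonzero and the discrete Fourier transform is invertible. We can therefore choose the $\xi_j''^*$ so that $\mathbf r^T\xi(t)=0$ at all grid times $t\ge0$.

Next give the hub $d'$ more saturating coordinates, on which $H=I$ and $M_j=0$. They start at $T_0\Delta$ with input $-f_*\le-\Delta$, and are zero from time $0$ on. Extending $\mathbf r$ by the same formula preserves its orthogonality to the periodic solution. These coordinates add $d'(T_0^2\Delta^2-\varrho_\xi f_*\Delta)$ to the value of $|e_\xi|^2-\varrho_\xi p_\xi$ at time $0^-$. Take $d'$ large, and then increase $f_*$ from $\Delta$ until this value equals $\Phi^+$.

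Finally add one satellite, the *starter*, with
$$M_\star\xi=(R\,\mathbf r^T\xi/\varsigma,\,0),\qquad z_\star^*=(T_0\varsigma,0),\qquad a_\star=(T_0-R\,\mathbf r^T\xi^*/\varsigma^2)^{-1}.$$
For large $\varsigma$ one has $\|M_\star\|\le1$ and $1/13\le a_\star\le1/12$. The starter's input is $(-\varsigma,0)$, so it supplies exactly $\mathbf r$ to the hub and reaches the origin at time $0$. It broadcasts then, together with the hub. Afterwards its input vanishes, since $M_\star\xi(t)=0$ on the grid.

**Step 4: the triggering rule.** Take $\delta_i=1$ and $\rho_i=\varrho_i\varpi_i$, and divide $\psi_i$ by $\varpi_i$. For each agent, (3) becomes
$$\theta\Phi\le\psi,\qquad\dot\psi=-\beta\psi-\Phi,\qquad\Phi=|e|^2-\varrho p.$$
Any positive $\theta$ and $\beta$ are admissible. We need $\psi>0$, strict inequality between the prescribed broadcasts, and a transversal crossing at each of them. On $[-T_0,0]$ we always define $\psi$ by solving backward from time $0$.

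*Hub.* Take $\varrho=\varrho_\xi$. On each grid interval, $\Phi=|s_\xi|^2(t^2-\tau^2/2)$ in local time, and this has negative mean. As $\beta\downarrow0$, the $\tau$-periodic solution $\psi$ is therefore positive and of order $1/\beta$, and $\dot\psi$ remains bounded. The same holds on the initial interval.

Put $\theta=\psi(0)/\Phi^+$, which tends to infinity. On every interval, including the initial one, $\Phi$ is an increasing quadratic ending at $\Phi^+$. Thus $\Phi^+-\Phi$ is at least a positive constant times the time remaining. For small $\beta$, it follows that $\theta\Phi$ reaches $\psi$ exactly at the end of the interval, and does so transversally.

*Leaves.* All leaves follow time shifts of one pattern, so consider $u$ on $[0,2\pi)$. Take $\beta=1/K$ and put
$$U(t)=\int_0^te^{\beta t'}|u|^2dt',\qquad U_e(t)=\int_0^te^{\beta t'}|e|^2dt'.$$
By (10), up to errors $O(1/K)$, one has $e(t)=-t$, $U(t)=t$ and $U_e(t)=t^3/3$. So $\varrho^\circ:=U_e(2\pi)/U(2\pi)=4\pi^2/3+O(1/K)<14$.

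We claim that $\Theta=\varrho^\circ U-U_e$ is positive on $(0,2\pi)$.

- For $0<t\le\pi$, Cauchy–Schwarz gives $U_e\le e^{\beta\pi}t^2U/2\le6U$, and $U>0$ because $u(0)\ne0$.
- For $\pi\le t\le6$, one has $\Theta=t(4\pi^2-t^2)/3+O(1/K)>0$.
- For $6\le t<2\pi$ and any $\varrho<14$, one has $\Phi\ge36-14\cdot\frac94-O(1/K)>4$. So $\Theta$ decreases to $\Theta(2\pi)=0$.

For $\varrho\in(\varrho^\circ,14)$, the $2\pi$-periodic solution is
$$\psi(t)=e^{-\beta t}\big(\psi(0)+\varrho U(t)-U_e(t)\big),\qquad\psi(0)=\frac{(\varrho-\varrho^\circ)U(2\pi)}{e^{2\pi\beta}-1}>0.$$
Put $\theta=\psi(0)/\Phi(2\pi^-)$, which tends to zero as $\varrho\downarrow\varrho^\circ$. On $[0,\tau)$ one has $\Phi=|u(0)|^2(t^2-\varrho)<0$. On $[\tau,2\pi-\tau]$ the function $\psi\ge e^{-\beta t}\Theta$ is bounded below independently of $\varrho$, so $\theta\Phi<\psi$ for small $\theta$. On the last grid interval, $\psi-\theta\Phi$ has derivative $-\beta\psi-\Phi-\theta\dot\Phi<0$ and ends at zero. This is the required behavior.

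On the initial interval, leaf $j$ has $\Phi=|e_j(0)|^2(t^2-\varrho)/T_0^2$ in local time. This function is nondecreasing and has nonnegative mean. The backward solution is therefore at least its terminal value $\psi(j\tau)$. For $j\ge1$ this value is bounded below independently of $\varrho$, and for $j=0$ one has $\Phi=0$. So no leaf broadcasts there when $\theta$ is small.

*Starter and center.* Take $\varrho=0$ and $\theta=\beta=1$. For the starter, choose $\psi(0)=\Phi(0^-)$. Before time $0$, $\Phi$ increases and $\psi$ decreases, and afterwards $\Phi=0<\psi$. For the center, $\Phi=0$ throughout and any positive initial $\psi$ will do.

**Step 5: the gains.** Apply Lemma 3, which gives $m\le n\le5m$. It remains to check $\rho_i=\varrho_i\varpi_i<1$.

For the leaves, $\varrho_i<14$ and $\Lambda_i\le3\bar a/K^2$, so $\kappa=1/(126\bar a^2)$ works. For the hubs, $\varrho_i\le2\pi^2/m^2$ and $\Lambda_i\le\epsilon^{-C}$ uniformly in $m$. Fix $m$ to be a sufficiently large absolute power of $1/\epsilon$. Then $\rho_i<1$ holds at the hubs for all $\varpi_i\le2n\Lambda_i^2$, and in particular for the gains in the theorem.

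Every weighted degree lies between $a$ and $m\epsilon^{-C}$, so $\chi\le n^2$ when this power is large enough. Finally, the center stays at zero while every leaf returns periodically to a state of norm $|\zeta|>0$. Consensus is not reached. ∎

**Corollary 1.** Let $\gamma^*(\chi)$ be the infimum of the factors that are sufficient for all networks satisfying Assumption 1 with degree ratio at most $\chi$, of any size and state dimension. Then
$$\gamma^*(\chi)=\Theta(\log^4\chi)\qquad(\chi\to\infty).$$

*Proof.* Combine Theorem 1 with Theorem 2 for $K=\lfloor\log_2\chi/(2C_1)\rfloor$. ∎

**Remark 2.** Theorem 2 is stated with $\Lambda_i$, so it also applies to the exact formula (4) with $n$ replaced by any factor at most $\kappa K^4/2$. By Step 5, the oscillation persists even if all agents other than the leaves keep the full gain (4).

**Remark 3.** The lower bound concerns gains proportional to an agent's own squared degree. If neighbors exchange degrees, the Lyapunov argument of [1] works with $\varpi_i=2\sum_j\|A_{ij}\|(\Lambda_i+\Lambda_j)$, since Cauchy–Schwarz then gives $|Le|^2\le\sum_i\varpi_i|e_i|^2$. At the leaves of a star with unit weights this gain is still of order $n$, whereas Theorem 1 gives $O(\log^4n)$.

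## V. Leader-follower Matrix-weighted Networks

Now let some agents receive a common constant input $w_0$ through semidefinite weights $B_{il}$, as in [1]. The control becomes $\hat u=-L_B\hat x+B(\mathbf 1\otimes w_0)$, where $L_B=L+\mathrm{diag}(\sum_l|B_{il}|)$. Include $\sum_l|B_{il}|$ in $D_i$ and $\sum_l\|B_{il}\|$ in $\Lambda_i$. Consensus now means $x(t)\to D^*(\mathbf 1_n\otimes w_0)$.

**Assumption 2** (cf. [1]). The network remains structurally balanced when $w_0$ is added as a single node of positive gauge, and $\sum_{i,l}|B_{il}|\succ0$.

**Theorem 3.** Theorems 1 and 2 and Corollary 1 hold for leader-follower networks satisfying Assumptions 1 and 2.

*Proof.* Subtracting $D^*(\mathbf 1_n\otimes w_0)$ from $x$ and $\hat x$ gives (2) with $L_B$ in place of $L$. The matrix $L_B$ satisfies (1) and is positive definite by the two assumptions. The proof of Theorem 1 applies unchanged.

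For the lower bound, attach the input $w_0=0$ to the center of the example with weight $I$. The center stays at the origin, so the trajectory and all broadcasts are unchanged. Only the center's degree changes, and it increases by one. ∎

## VI. Conclusion

The factor $n$ in the triggering gain of [1] can be lowered to $O(\min\{\log^4(2\chi),n^{2/3}\})$. For guarantees that cover all state dimensions and admissible parameters, the order $\log^4\chi$ is optimal. In particular, on networks with $\chi\le n^2$ the best factor has order $\log^4n$, whereas a constant suffices without saturation.

The constants have not been optimized, and the example uses a large state dimension and specially chosen triggering parameters. Two questions remain open: whether a constant suffices in a fixed dimension, and where between $\log^4n$ and $n^{2/3}$ the best factor lies when the degree ratio is unrestricted.

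## References

[1] L. Pan, H. Shao, Y. Li, D. Li and Y. Xi, "Event-triggered consensus of matrix-weighted networks subject to actuator saturation," arXiv:2110.13356, 2021.

[2] L. Pan, H. Shao, D. Li and L. Liu, "Dynamic event-triggered consensus of multi-agent systems on matrix-weighted networks," arXiv:2106.06198, 2021.

[3] M. H. Trinh, C. V. Nguyen, Y.-H. Lim and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[4] L. Pan, H. Shao, M. Mesbahi, Y. Xi and D. Li, "Bipartite consensus on matrix-valued weighted networks," *IEEE Trans. Circuits Syst. II*, vol. 66, 2019.

[5] E. Garcia, Y. Cao, H. Yu, P. Antsaklis and D. Casbeer, "Decentralised event-triggered cooperative control with limited communication," *Int. J. Control*, vol. 86, 2013.

[6] X. Yi, K. Liu, D. V. Dimarogonas and K. H. Johansson, "Dynamic event-triggered and self-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

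[7] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[8] X. Yi, T. Yang, J. Wu and K. H. Johansson, "Distributed event-triggered control for global consensus of multi-agent systems with input saturation," *Automatica*, vol. 100, 2019.

[9] S. Kaplan, "Abstract boundary value problems for linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1966.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[11] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[12] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.
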